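# APPROXIMATING B-STATIONARY POINTS IS PLS-HARD FOR TOTALLY UNIMODULAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active set method of Chen and Goldfarb converges to B-stationary points of a mathematical program with linear complementarity constraints (MPLCC) under a linear independence constraint qualification (MPLCC-LICQ). We ask whether a well conditioned form of this qualification makes such points easy to approximate. It does not, unless every problem in the local search class PLS can be solved in polynomial time. Our instances have a totally unimodular constraint matrix, a linear objective with coefficients $0,\pm1$, a feasible region inside the unit cube, and a known feasible point. The MPLCC-LICQ holds everywhere. Yet it is PLS-hard to find a point within $\ell_\infty$-distance $1/8$ of any feasible point that is M-stationary up to a residual of $\ell_1$-norm less than one. The parameter responsible is the tolerance $\rho$ up to which nearly active constraints stay independent. With the conditioning and the accuracy fixed, $\mathcal O(1/\rho)$ iterations suffice. Methods that switch pairs only inside a working set of full rank can need this many, up to factors polynomial in the dimension.

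**Key words.** linear complementarity constraints, B-stationary point, active set method, total unimodularity, PLS-hardness

## 1. Introduction

We consider MPLCCs of the form

$$
\min\ f(x)\quad\text{s.t.}\quad Ax=b,\quad x_0\ge0,\quad 0\le x_1\perp x_2\ge0, \tag{1.1}
$$

where $x=(x_0;x_1;x_2)\in\Re^N$, $x_1,x_2\in\Re^m$, $A\in\Re^{p\times N}$ and $f$ is smooth. A feasible point is assumed to be given.

Chen and Goldfarb [3] solve (1.1) by a feasible descent method that factorizes one matrix per iteration. If the MPLCC-LICQ holds on the feasible region, then under standard boundedness assumptions all its limit points are B-stationary. Second-order sufficient conditions (SOSC) and strict complementarity yield a fast local rate. No bound is given on the length of the global phase.

Such a bound exists in two special cases. If $m=0$ or $p=0$, one can project onto the feasible region in polynomial time, and gradient projection reaches a stationarity residual $\varepsilon$ in $\mathcal O(\varepsilon^{-2})$ steps. In general one might hope to pay only a further factor polynomial in the condition numbers of the active constraint matrices, since the MPLCC-LICQ says that these numbers are finite.

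The analysis in [3], however, uses a second quantity. Its working set consists of the variables below a tolerance, and the tolerance is reduced until the working set passes a rank test. Lemma 4.1 of [3] shows by compactness that the reductions stop. We show that no algorithm can dispense with this second quantity, unless PLS is easy.

**1.1. Related work.** Without a constraint qualification, locating a local minimizer is NP-hard for quadratic programs [1] and for bilevel linear programs [15]. Under the MPLCC-LICQ, B-stationarity can be checked by solving a linear system [16]. The same is true of piecewise linear functions with independent kinks [6]. The search problem with a linear objective is then one of local search in the sense of [9].

Fearnley, Goldberg, Hollender and Savani [5] prove that finding a KKT point of a box constrained quadratic program is complete for CLS, a subclass of PLS. Their result needs exponentially small tolerances, since the problem has a fully polynomial approximation scheme [20]. Second-order stationarity of quadratic programs is PLS-hard [10]. Closer in spirit to our statement is the theorem of Kornowski and Shamir [11] that a black-box method cannot efficiently get near an approximately stationary point of a Lipschitz function. That theorem does not concern explicitly given, nondegenerate problems.

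For linear programs, the number of arithmetic operations can be bounded in terms of $A$ alone, and it is polynomial when $A$ is totally unimodular [17, 18]. Exponential lower bounds for all pivot rules are known for active set methods in convex maximization [2]. Iteration bounds for approximate M-stationarity are given in [19]. They allow a primal residual, whereas the stationary points considered here, as in [3], are feasible.

**1.2. Contribution.** Our main result, Theorem 4.4, is that approximating a B-stationary point of (1.1) is PLS-hard even if $A$ is totally unimodular, $f$ is linear with coefficients $0,\pm1$, and the MPLCC-LICQ holds everywhere. Every nonsingular square submatrix of $A$ then has an inverse with entries $0,\pm1$. The SOSC and strict complementarity hold at every B-stationary point. The feasible region lies in the unit cube, and the answer may be off by $1/8$ in every coordinate. We know of no earlier hardness result for (1.1) that combines well conditioned constraints with low accuracy.

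The result also holds when $f$ is a squared Euclidean distance. If total unimodularity is relaxed to polynomial conditioning, it holds with all data in $\{0,\pm1,2\}$. We complement it with an iteration bound in terms of the working set tolerance, and with an unconditional example showing that this bound is essentially attained by methods like that of [3].

Several ingredients are borrowed. Simulating Boolean circuits with two wires per bit and perturbing by distinct powers of two are classical. Geometric weights are used as in Krentel [12], and our stored intermediate solutions resemble the pebbling in [8]. The need to make a reduction survive perturbations of its gates also arises in [5]. What is new is a circuit with unit slopes in which a computation carried out at an exponentially small scale forces motion at unit scale.

Section 2 fixes definitions, Section 3 builds the instances, and Section 4 proves hardness. Section 5 treats the tolerance, and Section 6 lists what remains open.

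## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean. For feasible $x$, let $\mathcal Z(x)=\{j:x_j=0\}$ and

$$\mathcal S(x)=\{d: Ad=0,\ d_j=0\ \forall j\in\mathcal Z(x)\}.$$

The *MPLCC-LICQ* holds at $x$ if the columns of $A$ outside $\mathcal Z(x)$ have rank $p$. A pair $i$ is *bi-active* if $x_{1,i}=x_{2,i}=0$.

**Definition 2.1.** A feasible $x$ is *weakly stationary with residual $r$* if there are $y$ and $\lambda=(\lambda_0;\lambda_1;\lambda_2)$ with $\lambda_0\ge0$ and

$$
\nabla f(x)+r+A^\top y-\lambda=0,\qquad \lambda_j=0\ \ \forall j\notin\mathcal Z(x). \tag{2.1}
$$

It is *C-*, *M-* or *S-stationary with residual $r$* if, in addition, every bi-active pair satisfies the corresponding condition:

- (C) $\lambda_{1,i}\lambda_{2,i}\ge0$;
- (M) $\lambda_{1,i}\lambda_{2,i}=0$, or both multipliers are positive;
- (S) both multipliers are nonnegative.

If no residual is mentioned, then $r=0$.

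A feasible point is *B-stationary* if it has no feasible descent direction. Under the MPLCC-LICQ this is equivalent to S-stationarity [16]. For linear $f$ it is equivalent to local minimality, because the feasible region is a finite union of polyhedra, called its *pieces*. At an S-stationary point, *strict complementarity* means that $\lambda_j\ne0$ for all $j\in\mathcal Z(x)$, and the *SOSC* mean that $\nabla^2f(x)$ is positive definite on $\mathcal S(x)$.

We reduce from the following problem. Strings in $\{0,1\}^\ell$ are called *labels* and are ordered lexicographically, with the first bit most significant.

**Definition 2.2.** An instance of ITER is a Boolean circuit $S:\{0,1\}^\ell\to\{0,1\}^\ell$ with $S(0)>0$. A label $u$ is *valid* if $S(u)>u$. A *solution* is a valid label $u$ such that $S(u)$ is not valid.

Finding a solution is PLS-complete [13]; see also [4].

**Definition 2.3.** A *min–max circuit* is a directed acyclic multigraph with a real *offset* on each arc. Its sources are the *inputs* and a *ground* node of value $0$. Every other node is a *gate* with two incoming arcs. Its value is the minimum or the maximum, over these arcs, of the value of the tail plus the offset.

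Constants are arcs from the ground, and longer minima and maxima are trees of gates. By induction on the gates,

$$
\text{raising some inputs by }\alpha\ge0\text{ raises every node by an amount in }[0,\alpha]. \tag{2.2}
$$

## 3. Construction

Fix an instance of ITER. We may assume that $0$ is not a solution. Put

$$W=4^{\ell+2},\qquad U=2W,\qquad w_k=4^{-k}W,\qquad\delta=\tfrac18 .$$

A *chain* is a set $C\subseteq\{1,\dots,\ell\}$. Its *weight* is $P(C)=\sum_{k\in C}w_k$, and $P_{<k}(C)$ is the weight of its elements below $k$. We set $\max\emptyset=0$. Distinct chains have distinct weights, all weights are multiples of $w_\ell=16$, and

$$\sum_{j=k+1}^{\ell}w_j<w_k/3,\qquad 0\le k\le\ell. \tag{3.1}$$

The inputs of our circuit come in pairs of *partners*. For $1\le k\le\ell$, *register* $k$ consists of the pairs $(t^0_{k,i},t^1_{k,i})$, $1\le i\le\ell$. One further pair $(t^0_*,t^1_*)$ is the *switch*. Let $\mathcal T$ be the set of input vectors with entries in $[0,U]$ and at least one zero in each pair.

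For $t\in\mathcal T$, the *amplitude* of register $k$ is $a_k=\min_i\max\{t^0_{k,i},t^1_{k,i}\}$. If $a_k>0$, the register *holds* the unique label $u$ with $t^{u_i}_{k,i}>0$ for all $i$. We also use a register $0$, made of the constants $0$ and $U$, which holds the label $0$ with amplitude $U$.

**Lemma 3.1.** *Let $\Pi(u,u')$ be a predicate given by a Boolean circuit, and let $k,l$ be registers. One can build in polynomial time a min–max circuit whose value on $\mathcal T$ is $\min\{a_k,a_l\}$ if the two registers hold labels satisfying $\Pi$, and $0$ otherwise. It uses only these registers and the constants $0,U$, and has no other offsets.*

*Proof.* Push all negations to the variables, which at most doubles the number of gates. Replace each literal by the corresponding input, false and true by $0$ and $U$, and AND and OR by min and max. Finally take the minimum with $a_k$ and $a_l$.

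If an amplitude is zero, so is the result. Otherwise, for each $\theta\in(0,\min\{a_k,a_l\}]$, the test "value $\ge\theta$" reproduces the Boolean computation on the labels held. ∎

We call this value the *signal* of $\Pi$. For predicates of one label we take $k=l$.

For a valid label $u$ and $0\le l\le\ell$, let $\nu_l(u)$ be the first position at which $S(u)$ differs from $u_1\cdots u_l0\cdots0$. Since $S(u)>u$, this position exists, and $S(u)$ has a one there.

**Construction 3.1.**

*Step 1. Signals.* Build the following signals.

- $L_{k,l}$, for $0\le k<l\le\ell$: registers $k,l$ hold $u,u'$, the label $u'$ is valid, and its first $l$ bits are $u_1\cdots u_k0\cdots01$.
- $T^\beta_{l,k,i}$, for $0\le l\le\ell$, $1\le k,i\le\ell$ and $\beta\in\{0,1\}$: register $l$ holds a valid $u$ with $\nu_l(u)=k$ and $S(u)_i=\beta$.
- $Z_k$, for $1\le k\le\ell$: register $k$ holds a solution.

*Step 2. Rewards.* Given nodes $E_0,\dots,E_\ell$, define for $l=\ell,\dots,0$

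$$F_l=\max\Big\{E_l,\ \max_{l'>l}\min\{L_{l,l'}-1,\ w_{l'}+F_{l'}\}\Big\}. \tag{3.2}$$

Let $R_1$ be $F_0$ for the choice $E_l=0$. Let $R_2$ be $F_0$ for the choice

$$E_l=\max_k\min\Big\{w_k/2,\ \min_i\max_\beta\min\{T^\beta_{l,k,i}-1,\ t^\beta_{k,i}+1\}\Big\}.$$

Let

$$R_3=\max\Big\{0,\ \max_k\min\{Z_k-1,\ W\}\Big\}. \tag{3.3}$$

*Step 3. Outputs.* The five *outputs* are $t_*^0$, $t^1_*$ and

$$O_j=\min\{R_j,\ \max\{t^0_*,t^1_*\}-2\},\qquad j=1,2,3.$$

*Step 4. Perturbation.* Number the arcs $1,\dots,J$, and add $2^{-j-3}$ to the offset of arc $j$. A tilde marks values in the perturbed circuit. Let $M$ be the number of its nodes, including the ground.

*Step 5. Constraints.* Add $M$ *copies* of each output. Take a variable $z_g$ for every node or copy $g$ except the ground, for which $z_g$ stands for $0$. Impose the following equations, with a new nonnegative slack wherever one appears.

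- For an arc from $h$ to $g$ with perturbed offset $o$, impose $z_g-z_h-s=o$ if $g$ is a max gate, and $z_g-z_h+s=o$ if it is a min gate. The two slacks of a gate are complementary.
- For an input $g$, impose $z_g-s=0$ and $z_g+s'=U$. The slacks $s$ of two partners are complementary.
- For a copy $g'$ of an output $g$, impose $z_{g'}-z_g=0$.

*Step 6. Standard form.* The vector $x$ consists of the slacks and the numbers $z_g+3$, all divided by $4W$. Variables outside the complementary pairs form $x_0$. Set $f(x)=c^\top x$, where $c$ is $1$ on circuit nodes, $-1$ on copies and $0$ on slacks.

*Remark 3.1.* By (2.2), a register of amplitude $a$ can change a reward by at most $a$. Progress in bit $k$ of the current label is therefore recorded in its own register, at an amplitude of about $w_k$. A chain lists the registers in use. The reward $R_2$ starts loading the successor label into a free register, and $R_1$ completes the loading. The positive costs erase registers that are no longer needed, and $R_3$ magnifies a solution. The switch only serves to make the starting point C-stationary.

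For a chain $C=\{k_1<\dots<k_q\}$, put $k_0=0$ and

$$H_C=\min_{1\le j\le q}\big\{P_{<k_j}(C)+L_{k_{j-1},k_j}-1\big\},\qquad H_\emptyset=+\infty .$$

Unrolling (3.2) and distributing minima over maxima gives

$$R_1=\max_C\ \min\{H_C,\ P(C)\}, \tag{3.4}$$

$$R_2=\max_{C,k,v}\ \min\Big\{H_C,\ P(C)+\tfrac{w_k}2,\ P(C)+\min_iT^{v_i}_{\max C,k,i}-1,\ P(C)+\min_it^{v_i}_{k,i}+1\Big\}, \tag{3.5}$$

where $v$ ranges over all labels.

Thus (3.3), (3.4) and (3.5) express each reward as a maximum of *terms*, and each term as a minimum of *entries*. An entry is a constant, a constant plus a signal, or a constant plus an input. Each term has exactly one constant entry, its *cap*, which is at most $W$.

**Lemma 3.2.** *The perturbed rewards are given by the same formulas, with perturbed signals and altered constants. Each perturbed entry exceeds the original by an amount in $[0,\delta)$. In (3.4), the perturbed $j$th entry of $H_C$ depends on $C$ only through $k_1,\dots,k_j$.*

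*Proof.* The distributive expansion is valid for any offsets. Each entry corresponds to a directed path to the reward, and its constant is the sum of the offsets on that path. The perturbations on any path are positive and sum to less than $\delta$. The path for the $j$th entry of $H_C$ runs through $F_{k_{j-1}},\dots,F_{k_0}$, so it does not depend on later elements of $C$. ∎

Regard the equations of Step 5 as the edges of a multigraph $\Gamma$ on the nodes and copies. The two equations of an input join it to the ground.

**Lemma 3.3.** *(i) $A$ is totally unimodular and has at most three nonzeros per row.*

*(ii) The feasible region is the image of $\mathcal T$ under a homeomorphism $t\mapsto x(t)$ and lies in $[0,1]^N$. The variables of nodes and copies are at least $1/(4W)$.*

*(iii) Let $\rho=2^{-J-6}/(Wp)$. At every feasible $x$, the columns of $A$ with $x_j>\rho$ have rank $p$. In particular, the MPLCC-LICQ holds.*

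*Proof.* (i) The matrix is the edge–node incidence matrix of an orientation of $\Gamma$, with the ground column deleted and signed unit columns appended.

(ii) The constraints say exactly that the inputs lie in $\mathcal T$, that each gate takes its perturbed value, and that the copies equal their outputs. All node values, and all values of a tail plus an offset, lie in $[-2,U+2]$. So $z_g+3\in[1,4W]$, and all slacks are at most $4W$.

(iii) We work in the units of Step 5. Call an edge *short* if it has no slack or its slack is at most $4W\rho$. Summing the equations around a cycle of short edges, with signs, shows that the signed sum of their right-hand sides has modulus at most $4W\rho p=2^{-J-4}$.

If the cycle contains an arc of the circuit, that sum is an integer plus a nonempty signed sum of distinct perturbations. It is therefore a nonzero multiple of $2^{-J-3}$. Otherwise the cycle consists of the two edges of one input, and the sum is $\pm U$. Both cases are impossible, so the short edges form a forest.

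The rows of a forest are independent on the node columns. Every other row has its own slack column, whose variable exceeds $\rho$. ∎

**Lemma 3.4.** *Let $x$ be weakly stationary with some residual of $\ell_1$-norm less than one. Then $\mathcal S(x)=\{0\}$. For every $r$ with $\|r\|_1<1$, system (2.1) has a unique solution, and its multipliers $\lambda_j$, $j\in\mathcal Z(x)$, are nonzero with signs independent of $r$. Moreover, $x(0)$ is C-stationary.*

*Proof.* Call an edge *tight* if it has no slack or its slack is zero. Tight edges are short, so they form a forest.

Let $K$ be a nonempty set of vertices of $\Gamma$ that excludes the ground and separates no output from its copies. Raise the variables of $K$ by one and adjust the slacks. This gives $d^K\in\{0,\pm1\}^N$ with $Ad^K=0$. If $K$ contains $k$ circuit nodes, of which $o$ are outputs, then $c^\top d^K=k-Mo$. Since $1\le k<M$, this is a nonzero integer. Hence $(c+r)^\top d^K$ is nonzero and has the same sign whenever $\|r\|_1<1$.

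If a component $K$ of the tight forest missed the ground, then $d^K\in\mathcal S(x)$, and (2.1) would give $(c+r)^\top d^K=0$. So the tight edges form a spanning tree, and $\mathcal S(x)=\{0\}$. With the MPLCC-LICQ, this makes (2.1) uniquely solvable for every $r$.

For $j\in\mathcal Z(x)$, delete the tree edge with slack $j$, and let $K$ be the part without the ground. Then (2.1) gives $\lambda_j=d^K_j\,(c+r)^\top d^K$ with $d^K_j=\pm1$. This proves the claim about signs.

At $x(0)$, the equations $z_g-s=0$, one tight arc per gate, and the copy edges already form a spanning tree. So only the input pairs are bi-active, and $x_0>0$. Since $R_j\ge-1$, every output lies in the subtree of one of the switch inputs. By the formula for $\lambda_j$, both multipliers of the switch are negative, and those of all other inputs are positive. ∎

## 4. Hardness of approximate B-stationarity

Up to a positive factor and an additive constant, $f(x(t))$ equals

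$$\varphi(t)=\sum_{\text{circuit nodes }g}\tilde z_g(t)-M\sum_{\text{outputs }g}\tilde z_g(t).$$

In the next three lemmas, $t$ is a local minimizer of $\varphi$ on $\mathcal T$.

A term is *leading* if it attains the maximum in the perturbed formula for its reward. An entry is *binding* if it attains the perturbed minimum in its term. Unless we say otherwise, numerical values refer to the unperturbed circuit. By Lemma 3.2, a leading term of $R_j$ with value $V$, and any binding entry of it with value $e$, satisfy

$$V>R_j-\delta,\qquad V\le e<V+\delta. \tag{4.1}$$

**Lemma 4.1.** *(i) Every leading term has a binding entry of one of three kinds: its cap, an entry whose signal is at most $\delta$, or an entry whose input is zero and has a positive partner.*

*(ii) Choose one leading term of each reward. Then every positive register input occurs in one of the three terms, either directly or in the circuit of a signal.*

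*Proof.* Suppose that raising a set of inputs by a small $\alpha>0$ is feasible and raises some output by $\alpha$. By (2.2), $\varphi$ changes by at most $(M-1)\alpha-M\alpha<0$. So no such move exists. In particular, one switch input equals $U$. Hence $\tilde O_j-\tilde R_j$ stays constant while the switch is fixed.

(i) Suppose that a leading term of $R_j$ has no binding entry of these kinds. Raise by $\alpha$ all inputs with values in $(0,U)$, together with the zero inputs of the binding input entries. The latter have zero partners and belong to different pairs, so the move is feasible for small $\alpha$.

Binding entries are smaller than $W+\delta$. So every binding input entry rises by $\alpha$, and every binding signal has a value in $(\delta,U-\delta)$.

A perturbed signal is a min–max expression in numbers of the form "input, $0$ or $U$, plus an amount in $[0,\delta)$". For a binding signal, all those numbers that equal its perturbed value therefore come from inputs in $(0,U)$. They all rise by $\alpha$, and for small $\alpha$ so does the perturbed signal.

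Thus all binding entries rise by $\alpha$. For small $\alpha$, so do the perturbed term, $\tilde R_j$ and $\tilde O_j$. This is a contradiction.

(ii) Otherwise lower that input by a small $\alpha$. The three terms do not change, so by monotonicity no output changes. No node rises and the input itself falls, so $\varphi$ decreases. ∎

Call a chain $C$ *certified* if $H_C>P(C)-1$.

**Lemma 4.2.** *Some leading term of $R_1$ has a chain $C$ with*

$$H_C>P(C)-\delta,\qquad R_1<P(C)+\delta. \tag{4.2}$$

*Proof.* Choose a leading term whose chain $C$ has the fewest elements. Suppose that $L_{k_{j-1},k_j}\le\delta$ for some $j$, and let $C^-=\{k_1,\dots,k_{j-1}\}$. The perturbed $j$th entry of $H_C$ is then below $P(C^-)$, the cap of $C^-$. By Lemma 3.2, all other perturbed entries of $C^-$ are also entries of $C$. So $C^-$ is leading as well, contrary to the choice of $C$.

By Lemma 4.1(i), the cap of $C$ is therefore binding. Now (4.1) gives (4.2). ∎

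**Lemma 4.3.** *Some register holds a solution with amplitude greater than $W$.*

*Proof.* Consider a leading term of $R_3$. If it is $\min\{Z_k-1,W\}$, then (4.1) and $R_3\ge0$ give $Z_k>1-\delta>\delta$. By Lemma 4.1(i) its cap is binding, so $Z_k>W$, as required.

Assume then that the constant term $0$ is leading. It follows that $Z_k<2$ for all $k$. We derive a contradiction.

Let $D$ be any certified chain. All signals in $H_D$ exceed $16$. By induction along $D$, each register $j\in D$ holds a valid label with amplitude greater than $16$, and the first $j$ bits of this label are the indicator vector of $D\cap[1,j]$. Let $u$ be the label in register $\max D$. It is not a solution, because $Z_k<2$ for all $k$ and $0$ is not a solution. Define

$$k(D)=\nu_{\max D}(u),\qquad v(D)=S(u).$$

Then $v(D)$ is valid and $k(D)\notin D$. The first $k(D)$ bits of $v(D)$ are the indicator vector of

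$$D^+=\{j\in D:j<k(D)\}\cup\{k(D)\}.$$

All signals in the term $(D,k(D),v(D))$ of (3.5) exceed $16$.

Now take $C$ from Lemma 4.2. It is certified, and the term $(C,k(C),v(C))$ has value greater than $P(C)-\delta$. Let $(D,k,v)$ be a leading term of $R_2$, with value $V$. By (4.1),

$$V>P(C)-2\delta. \tag{4.3}$$

*Case 1.* $P(D)>P(C)$. Then $P(D)\ge P(C)+16$. Since $\min\{H_D,P(D)\}\le R_1$, (4.2) gives $V\le H_D<P(C)+\delta$. So all binding entries lie within $2\delta$ of $P(C)$.

Entries outside $H_D$ are at least $P(D)-1$, so they are not binding. An entry of $H_D$ whose signal is at most $\delta$ lies in $16\mathbb Z+[-1,-1+\delta]$, so it is not binding either. This contradicts Lemma 4.1(i).

*Case 2.* $P(D)\le P(C)$. By (4.3), $D$ is certified and all signals $T$ in the term are positive. Hence $k=k(D)$, $v=v(D)$, and all signals in the term exceed $16$. Lemma 4.1(i) leaves two possibilities.

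*Case 2.1.* The cap is binding. Then $V>P(D)+w_k/2-\delta$. Consequently:

- register $k$ holds $v$ with amplitude greater than $w_k/2-1-\delta$;
- every register in $D\cup\{0\}$ has amplitude greater than $w_k/2$.

Put $B=P_{<k}(D)$. The predicate of the last signal in $H_{D^+}$ is true, so the last entry of $H_{D^+}$ exceeds $B+w_k/2-2-\delta$. Its other entries belong to $H_D$ and are at least $V$. Also $P(D^+)=B+w_k$. By (3.4), (4.2) and $w_k\ge16$,

$$P(C)>R_1-\delta>B+w_k/2-2-2\delta>B+w_k/3.$$

The number $B$ is a multiple of $w_k$, and by (3.1) the remainder of $P(C)$ modulo $w_k$ is less than $w_k/3$. Hence $P(C)\ge B+w_k$. But $k\notin D$, so

$$V\le P(D)+w_k/2<B+5w_k/6<P(C)-2.$$

This contradicts (4.3).

*Case 2.2.* Some input $t^{v_i}_{k,i}$ is zero and its partner is positive. Then $V\le P(D)+1$. By (4.3), $P(D)=P(C)$, and so $D=C$.

The partner belongs to register $k\notin C$. It therefore occurs neither in the term $C$ of $R_1$, nor in the term $(C,k,v)$ of $R_2$, nor in the constant term of $R_3$. This contradicts Lemma 4.1(ii). ∎

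We can now prove the main result.

**Theorem 4.4.** *From an instance of ITER one can compute in polynomial time a problem (1.1) with $f(x)=c^\top x$, and a feasible point $x^0$, with the following properties.*

*(i) $A$ is totally unimodular with at most three nonzeros per row, $c\in\{0,\pm1\}^N$, and the entries of $b$ are dyadic rationals in $[-1,1]$.*

*(ii) The feasible region lies in $[0,1]^N$ and is homeomorphic to a cube. The MPLCC-LICQ holds at all of its points, and $x^0$ is C-stationary.*

*(iii) Every point that is M-stationary with a residual $\|r\|_1<1$ is B-stationary and satisfies the SOSC and strict complementarity.*

*(iv) From any rational vector within $\ell_\infty$-distance $1/8$ of such a point, a solution of the ITER instance can be computed in polynomial time.*

*Hence finding such a vector is PLS-hard.*

*Proof.* Construction 3.1 takes polynomial time. Set $x^0=x(0)$. Parts (i) and (ii) follow from the construction and Lemmas 3.3 and 3.4, since $\mathcal T$ is a product of arcs.

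Let $x=x(t)$ be as in (iii). By Lemma 3.4 its active multipliers are nonzero, so M-stationarity makes the bi-active ones positive. The signs persist for $r=0$, and $\mathcal S(x)=\{0\}$. This proves (iii).

It follows that $t$ is a local minimizer of $\varphi$. By Lemma 4.3, some register holds a solution with amplitude greater than $W$. In each of its pairs, one scaled slack exceeds $1/4$ and the other is zero. Errors of at most $1/8$ preserve their order. So we read a label from every register by comparing partners, and test these $\ell$ labels with $S$. ∎

*Remark 4.1.* PLS is the right class for problems satisfying (i) and (ii). Minimize $f$ over a nonempty piece. If the optimal vertex is not B-stationary, a negative multiplier identifies a piece with a smaller optimal value. These values have a common denominator of polynomial length, so this is a local search in the sense of [9].

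**Corollary 4.5.** *(a) Theorem 4.4 also holds for $f(x)=\frac12\|x+(N+1)c\|^2$.*

*(b) Parts (ii)–(iv) also hold for instances with a linear objective and all data in $\{0,\pm1,2\}$, in which the columns of the positive variables have smallest singular value at least $1/\mathrm{poly}(N)$ at every feasible point.*

*Proof.* (a) We have $\nabla f(x)+r=(N+1)(c+r')$ with $r'=(x+r)/(N+1)$. If $\|r\|_1<1$, then $\|r'\|_1<1$. Apply Lemma 3.4 and Theorem 4.4.

(b) Write $b=\Theta\theta$, where $\theta=(1,\frac12,\dots,2^{-q})^\top$ and $\Theta$ has entries $0,\pm1$. Make $\theta$ a part of $x_0$ and impose

$$Ax-\Theta\theta=0,\qquad\theta_0=1,\qquad2\theta_j-\theta_{j-1}=0\quad(1\le j\le q).$$

The new variables are positive constants, so stationarity is unaffected. A nonsingular $p\times p$ submatrix of $A$ extends to a block triangular submatrix of the new matrix. Both diagonal blocks have inverses with entries in $[-1,1]$, so the entries of the whole inverse are at most $p(q+1)$ in modulus. ∎

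In case (a) the Hessian is the identity, and all the assumptions A1–A6 of [3] hold.

## 5. Dependence on the working set tolerance

Call (1.1) *$(\sigma,\rho)$-regular*, where $0<\sigma\le1$ and $\rho>0$, if at every feasible point the columns of $A$ with $x_j>\rho$ have $p$th singular value at least $\sigma\|A\|>0$. On a bounded feasible region, the MPLCC-LICQ implies this for some $\sigma$ and $\rho$, by compactness.

Suppose that $\nabla f$ is $L$-Lipschitz, and that $\|\nabla f\|\le G$ and $f\ge f(x^0)-\Delta$ on the feasible region. The next bound applies the usual analysis of gradient projection in reduced coordinates.

**Proposition 5.1.** *For a $(\sigma,\rho)$-regular problem, a point that is S-stationary with a residual $\|r\|\le\varepsilon$ can be found in at most*

$$1+256\,\Delta\max\{L,G/\rho\}\,\sigma^{-2}\varepsilon^{-2}$$

*iterations, each with one gradient evaluation and one matrix factorization.*

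*Proof.* At a feasible $x$, let $\mathcal B=\{j:x_j>\rho\}$, and let $\mathcal N$ be its complement. For $d$ with $A_{\mathcal B}d_{\mathcal B}=0$, define

$$Yd=(d_{\mathcal B}-A_{\mathcal B}^+A_{\mathcal N}d_{\mathcal N};\ d_{\mathcal N}).$$

The map $Y$ is a bijection onto $\ker A$, of norm at most $K=2/\sigma$. Its inverse is the orthogonal projection $\Pi$ onto its domain.

Put $\alpha=1/(4K^2\max\{L,G/\rho\})$. Minimize $\nabla f(x)^\top Yd+\|d\|^2/(2\alpha)$ subject to the sign and complementarity constraints on $x_{\mathcal N}+d_{\mathcal N}$, keeping at zero each variable complementary to one in $\mathcal B$. This is a projection onto a product of a subspace and sets of dimension at most two, so it needs only a factorization of $A_{\mathcal B}$.

Comparison with $d=0$ gives $\nabla f(x)^\top Yd\le-\|d\|^2/(2\alpha)$. Hence $\|Yd\|\le2\alpha K^2G\le\rho/2$. So $x^+=x+Yd$ is feasible, $x^+_{\mathcal B}>0$, and

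$$f(x^+)\le f(x)-\|d\|^2/(4\alpha).$$

The point $x^+$ locally minimizes $\xi\mapsto\nabla f(x)^\top\xi+\|\Pi(\xi-x)\|^2/(2\alpha)$ on the feasible region. By the MPLCC-LICQ, it is S-stationary for $f$ with residual

$$r=\nabla f(x)+d/\alpha-\nabla f(x^+),\qquad\|r\|\le2\|d\|/\alpha .$$

Each iteration with $\|r\|>\varepsilon$ thus lowers $f$ by at least $\alpha\varepsilon^2/16$. ∎

By a *working set method* we mean a method with feasible iterates that proceeds as follows. At each iteration it picks any tolerance $\omega\ge0$ for which the columns with $x_j>\omega$ have rank $p$. It then keeps at zero every variable complementary to one that exceeds $\omega$. The method above is of this kind. So is Algorithm 3.1 of [3], by its Step 1.1 and its formula (3.15).

The next example uses the familiar folding recursion; compare [7, 14].

**Proposition 5.2.** *For every $m$ there is a $(\sigma,1/3)$-regular problem with $m$ pairs, a linear objective, $G=1$, $\Delta=2^m$ and $1/\sigma=\mathcal O(m)$, with the following property. From the given starting point, every working set method needs at least $2^{m-1}$ iterations to reach a point that is S-stationary with a residual $\|r\|<(m+2)^{-1/2}$.*

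*Proof.* Let $x_0=(\tau,\tau')$ and write $\zeta_k=x_{1,k}-x_{2,k}$. Starting from $\tau=0$, minimize $-\tau$ subject to

$$\tau+\tau'=2^m,\qquad\zeta_1=\tau-2^{m-1},\qquad\zeta_{k+1}=x_{1,k}+x_{2,k}-2^{m-k-1}\quad(k<m).$$

The feasible region is a curve parameterized by $\tau\in[0,2^m]$, and $|\zeta_k|$ is the distance from $\tau$ to the nearest odd multiple of $2^{m-k}$. The tangent has norm $\sqrt{m+2}$, so only $\tau=2^m$ meets the target.

At most one of the $m+2$ numbers $\tau,\tau',|\zeta_1|,\dots,|\zeta_m|$ is at most $1/3$. The $m+1$ equations link these numbers along a path with coefficients $\pm1$. Deleting any one of them leaves a matrix whose inverse has entries $0,\pm1$. Since $\|A\|=\mathcal O(1)$, the problem is regular as stated.

On a fixed piece, $\tau$ is an affine function of $|\zeta_m|\in[0,1]$ with slope $\pm1$. So $\tau$ varies by at most one on each piece.

By the rank condition, at most one of the $m+2$ numbers is at most $\omega$. If no $|\zeta_k|$ is, the next iterate lies on the current piece. If $|\zeta_k|$ is, it is strictly the smallest of the numbers, so the integer nearest to $\tau$ is a zero of $\zeta_k$. The next iterate then shares a piece with the point at that integer. In both cases $\tau$ changes by at most $3/2$. ∎

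A method that may jump along the curve solves this example at once. Theorem 4.4 shows that such freedom does not help in general.

**Corollary 5.3.** *Unless every problem in PLS is solvable in polynomial time, no algorithm finds the point of Proposition 5.1 in time polynomial in the input length, $L$, $G$, $\Delta$, $1/\sigma$, $1/\varepsilon$ and $\log(1/\rho)$. This holds even for linear $f$ and totally unimodular $A$.*

*Proof.* Take the instances of Theorem 4.4, with $\rho$ from Lemma 3.3, so that $\log(1/\rho)=\mathcal O(N)$. Nonsingular $p\times p$ submatrices of $A$ have inverses of norm at most $p$, and $\|A\|\le\sqrt{3p}$. So we may take $1/\sigma=p\sqrt{3p}$. Also $L=0$, $G\le\sqrt N$ and $\Delta\le N$. The choice $\varepsilon=1/(2N)$ gives $\|r\|_1<1$. ∎

## 6. Conclusion

The MPLCC-LICQ makes B-stationarity easy to verify and, by [3], attainable in the limit with inexpensive iterations. We have shown that approximating such a point remains PLS-hard even when the constraint matrix is totally unimodular. An iteration bound does hold once nearly active constraints are also independent. Its dependence on $1/\rho$ cannot be made polylogarithmic by any algorithm with polynomial work per iteration, unless PLS is easy.

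Three questions remain. Our constraints are solved by forward substitution, but we have not shown that they can be taken to form a monotone complementarity problem. Our Euclidean constant $\sigma$ is inverse polynomial, and we do not know whether hardness persists when it is bounded away from zero. Finally, our instances come with a C-stationary point, so the complexity of C-stationarity for totally unimodular matrices is not settled here.
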